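# Blockwise Missingness meets Slope Matrices: A Short Proof of the Limit Theorem for IBM Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Xu, Testa, Lei and Roeder: their Inference for Blockwise Missingness (IBM) estimators are consistent and asymptotically normal, however inaccurate the underlying AI models are. The usual argument establishes consistency first and then expands the estimating equation. We instead write the equation exactly in linear form, with a slope matrix that depends on the parameter. One inequality gives the root-$N$ rate for every root in a compact set, and both conclusions follow. The proof needs no preliminary consistency theorem and no Taylor expansion, and it uses differentiability only at the target. It treats IBM(RAY), IBM(PS) and IBM(Adaptive) together, and a few more lines allow estimated pattern proportions and tuning parameters. We also correct the variance formula for known proportions.

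**Keywords:** Carathéodory derivative; Non-monotone missingness; Prediction-powered inference; Z-estimation theory.

## 1 Introduction

When datasets recording different modalities are pooled, few units may be complete. Pre-trained AI models can fill the gaps, but inference should remain valid when those models are wrong. Xu et al. (2025) construct estimators with this property. Their central result is a limit theorem (Theorem 3.8, extended in Theorem 3.11), from which they derive an efficiency guarantee (Corollary 3.9). A revision (Xu et al., 2026, Theorems 2 and 3) restates it with sample pattern proportions. We prove both forms by one short argument.

**Target parameter.** Let $Z=(X_1,\dots,X_M)$ be the full data. Let $\psi^F(Z,\theta)\in\mathbb R^d$ be an integrable estimating function, with $\theta$ in an open set $\Omega\subseteq\mathbb R^d$. The target $\theta^\star$ satisfies $\mathbb E[\psi^F(Z,\theta^\star)]=0$. We fix a compact neighborhood $K\subset\Omega$ of $\theta^\star$, which need not be small or convex.

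**Blockwise missing patterns.** A random set $R\subseteq[M]$ lists the observed modalities. Put $\pi_r=\mathbb P(R=r)$, $Q=\{r:\pi_r>0\}$ and $Q^\circ=Q\setminus\{[M]\}$. The sample consists of $N$ independent copies of $(R,X_R)$.

**Assumption 1.1** (Missing mechanism and identification)**.**

(a) $R$ is independent of $Z$, and $\pi_{[M]}>0$.

(b) $\theta^\star$ is the only zero of $\mathbb E[\psi^F(Z,\theta)]$ in $K$, and $A=\mathbb E[\partial\psi^F(Z,\theta^\star)/\partial\theta^T]$ is invertible.

### 1.1 Related work

**Prediction-powered inference.** IBM estimators are augmented inverse probability weighted estimators (Robins et al., 1994), tuned in the manner of PPI++ (Angelopoulos et al., 2023). Pattern stratification is studied by Chen et al. (2025) and Zhao and Candès (2025). The latter obtain a pattern-by-pattern variance formula for a one-step estimator, and allow data-dependent tuning. Xu et al. (2026) observe that sample proportions let one center the AI terms without changing the estimator. We use their observation in Theorem 3.5.

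**Z-estimation theory.** The proof of Xu et al. (2025, Appendix A.3) takes the textbook route (Newey and McFadden, 1994; van der Vaart, 2000). A uniform law for the estimating function yields consistency. A Taylor expansion follows, and then a second convergence argument for the Jacobian at a random point. For $d>1$ their expansion must be read row by row, since a common intermediate point need not exist (Feng et al., 2014).

The closest alternatives are the contraction arguments of Yuan and Jennrich (1998), Jacod and Sørensen (2018) and Kuchibhotla (2018). These work in a small ball on which the Jacobian is nearly constant, so roots elsewhere in $K$ need a separate argument.

**Slopes and linear lower bounds.** Our tools are classical. Slope matrices come from Carathéodory's definition of the derivative; see Acosta and Delgado (1994) for several variables. A linear lower bound on the population equation is used locally, once consistency is known, by Huber (1967) and Pakes and Pollard (1989). Newey and Windmeijer (2009) assume a global bound of this kind. Lemma 3.1 is the uniform law of Jennrich (1969), whose proof we include.

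### 1.2 Contributions

First, we merge the two stages of the usual proof. We apply the uniform law once, to slopes, and use the linear lower bound on all of $K$. Consistency then becomes a consequence of the rate. The consistency theorem, the uniform law for the estimating function, the Taylor expansion and the inversion of a random Jacobian all drop out. The saving comes from this arrangement, not from a new probabilistic tool.

Second, we settle which variance belongs to which estimator. With known proportions, the formula printed in Xu et al. (2025) can fail for biased AI models, and we prove the corrected one. With sample proportions, we obtain the formulas of Xu et al. (2026). Our comparison with that revision concerns its statements only, as we have not examined its appendix.

### 1.3 Organization and notation

Section 2 treats a linear example, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

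We write $\mathbb P_N$ for the sample average, $\mathbb V$ for variance and $\mathbb I$ for an indicator. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Throughout, $h=\theta-\theta^\star$ and $\hat h=\hat\theta-\theta^\star$. In moment formulas, an omitted parameter is $\theta^\star$.

## 2 Warm-up example: outcome mean estimation with a biased predictor

Let $Z=(X,Y)$ with $Y=X\sim\mathcal N(0,1)$, and let the patterns $\{X,Y\}$ and $\{X\}$ each have probability $1/2$. Take $\psi^F=Y-\theta$, and let the AI model predict $X+m$ for a constant $m$. Put $\xi=-1$ for complete units and $\xi=1$ otherwise. With tuning parameter $\alpha=1/2$, the pattern-stratified estimating function is

$$(1-\xi)(Y-\theta)+\xi(X+m-\theta)=X+m\xi-\theta .$$

The sample equation therefore reads

$$S_N+B_N(\hat\theta-\theta^\star)=0,\qquad S_N=\mathbb P_N(X+m\xi),\quad B_N=-1. \tag{1}$$

Here there is no need to prove consistency first, since (1) gives the rate and the limit law directly. Our general proof keeps this form and lets $B_N$ depend on $\theta$.

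The example also shows why a correction is needed. We have $N\,\mathbb V(\hat\theta)=1+m^2$ exactly. Formula (15) of Xu et al. (2025) gives $2-4\alpha+4\alpha^2$, which is minimized at $\alpha=1/2$ with value $1$. For $|m|>1$, the true variance even exceeds the complete-case value $2$. With sample proportions, $\hat\theta$ is the average of the two within-pattern means of $X$. The bias $m$ then cancels, and the asymptotic variance is $1$.

## 3 Inference for blockwise missingness

### 3.1 Slope matrices and the IBM estimators

**The estimators.** For $r\in Q^\circ$, let $\mathscr F_r(\theta)=\mathscr F_r(X_r,\theta)\in\mathbb R^d$ be a fixed function supplied by an AI model. It may be constant in $\theta$. Put $\mathscr F_{[M]}=\psi^F$, and assume that every $\mathscr F_r(\theta^\star)$ is square integrable.

Call real weights $w=(w_r(s))_{r,s\in Q}$ *admissible* if $w_r(s)=0$ unless $r\subseteq s$, and

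$$\sum_{s\in Q}\pi_s w_r(s)=\mathbb I(r=[M]),\qquad r\in Q. \tag{2}$$

The associated estimator solves

$$\mathbb P_N\psi_w(\theta)=0,\qquad \psi_w(\theta)=\sum_{r\in Q}w_r(R)\,\mathscr F_r(\theta). \tag{3}$$

All IBM estimators take $w_{[M]}(R)=\mathbb I(R=[M])/\pi_{[M]}$. For $r\in Q^\circ$, IBM(RAY) and IBM(PS) take $w_r(R)=\alpha_r\omega_r$, where, respectively,

$$\omega_r=\sum_{r\subseteq t\subseteq[M]}(-1)^{|t|-|r|}\frac{\mathbb I(R\supseteq t)}{\mathbb P(R\supseteq t)},\qquad \omega_r=\frac{\mathbb I(R=r)}{\pi_r}-\frac{\mathbb I(R=[M])}{\pi_{[M]}} .$$

IBM(Adaptive) takes

$$w_r(R)=\sum_{s\in Q,\,s\supseteq r}\alpha_{r,s}\frac{\mathbb I(R=s)}{\pi_s},\qquad \sum_{s\in Q,\,s\supseteq r}\alpha_{r,s}=0 .$$

Every ratio above has mean one. The three weights thus have means $\alpha_r(1-1)^{M-|r|}$, $\alpha_r(1-1)$ and $\sum_s\alpha_{r,s}$. These are all zero, so all three choices are admissible.

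**Slope matrices.** Call $f(\theta)=f(R,Z,\theta)$ *regular* if, almost surely, it is continuous on $K$, is differentiable at $\theta^\star$, and satisfies $|f(\theta)-f(\theta^\star)|\le b|h|$ on $K$, where $b=b(R,Z)$ is integrable. With $\dot f$ denoting the Jacobian at $\theta^\star$, define its *slope* by $B(\theta^\star)=\dot f$ and

$$B(\theta)=\dot f+\frac{\{f(\theta)-f(\theta^\star)-\dot fh\}\,h^T}{|h|^2},\qquad\theta\ne\theta^\star .$$

Multiplying by $h$ gives the exact identity

$$f(\theta)=f(\theta^\star)+B(\theta)h. \tag{4}$$

The slope is linear in $f$. It is continuous on $K$, by differentiability at $\theta^\star$ and by continuity of $f$ elsewhere. Since $\|\dot f\|\le b$, we also have $\|B(\theta)\|\le3b$. The following uniform law therefore applies to it.

**Lemma 3.1** (Jennrich)**.** *If the random matrix $B(\theta)$ is continuous on $K$ and $\mathbb E\sup_K\|B\|<\infty$, then $\mathbb EB$ is continuous and $\sup_K\|\mathbb P_NB-\mathbb EB\|\xrightarrow{p}0$.*

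The next lemma is the nonlinear version of (1).

**Lemma 3.2.** *Let $\bar B$ be a nonrandom continuous matrix function on $K$, with $\bar B(\theta^\star)=A$ invertible and $\bar B(\theta)h\neq0$ for $\theta\ne\theta^\star$. Suppose that $S_N=O_p(N^{-1/2})$ and $\varepsilon_N=\sup_K\|B_N-\bar B\|\xrightarrow{p}0$. If, with probability tending to one, $\hat\theta\in K$ and $S_N+B_N(\hat\theta)\hat h=0$, then*

$$\hat h=-A^{-1}S_N+o_p(N^{-1/2}).$$

Its proof rests on the inequality $(c-\varepsilon_N)|\hat h|\le|S_N|$, which holds for a constant $c>0$ and every root in $K$. The main theorem follows.

**Theorem 3.3.** *Let Assumption 1.1 hold, let $w$ be admissible, and let $\psi_w$ be regular. Let $\hat\theta$ be any estimator that, with probability tending to one, lies in $K$ and solves (3). Then*

*(a) (Consistency)* $\hat\theta\xrightarrow{p}\theta^\star$;

*(b) (Asymptotic normality)* $\sqrt N(\hat\theta-\theta^\star)\rightsquigarrow\mathcal N(0,A^{-1}VA^{-T})$, *where*

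$$V=\sum_{r,r'\in Q}\mathbb E[w_r(R)w_{r'}(R)]\,C_{r,r'},\qquad C_{r,r'}=\mathbb E[\mathscr F_r\mathscr F_{r'}^T]. \tag{5}$$

For IBM(RAY) and IBM(PS), put $\gamma_r=\mathbb E[\omega_r\mathbb I(R=[M])/\pi_{[M]}]$ and $\eta_{r,r'}=\mathbb E[\omega_r\omega_{r'}]$. Separating the index $[M]$ in (5) and using $\mathbb E\psi^F=0$ gives

$$V=\frac{\mathbb V(\psi^F)}{\pi_{[M]}}+\sum_{r\in Q^\circ}\alpha_r\gamma_r\big[\mathrm{Cov}(\psi^F,\mathscr F_r)+\mathrm{Cov}(\mathscr F_r,\psi^F)\big]+\sum_{r,r'\in Q^\circ}\alpha_r\alpha_{r'}\eta_{r,r'}C_{r,r'}. \tag{6}$$

For IBM(Adaptive), summing (5) over the values of $R$ gives

$$V=\sum_{s\in Q}\frac{\mathbb E[g_sg_s^T]}{\pi_s},\qquad g_s=\mathbb I(s=[M])\,\psi^F+\sum_{r\in Q^\circ,\,r\subseteq s}\alpha_{r,s}\mathscr F_r. \tag{7}$$

These are Theorems 3.8 and 3.11 of Xu et al. (2025), in corrected form. Their formulas have $\mathrm{Cov}(\mathscr F_r,\mathscr F_{r'})$ in place of $C_{r,r'}$. The two agree when the $\mathscr F_r$ have mean zero, and Section 2 shows that the distinction matters otherwise. Our formulas also include three corrections made in the revision: the transpose on the right-hand factor $A^{-1}$ and, in Theorem 3.11, the $[M]$ term of the last sum and the sandwich factors around the cross term.

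**Remark 3.4** (The hypotheses lose nothing)**.**

(a) Xu et al. (2025) assume a unique population root, an invertible expected Jacobian, finite variance, and a bounded continuous derivative of $\psi_w$. These imply Assumption 1.1(b) and regularity for every compact neighborhood $K\subset\Omega$.

(b) Equation (3) has a root in $K$ with probability tending to one. Hence, if it has only one solution in $\Omega$, the theorem applies to that solution.

(c) When there are several solutions, some restriction such as $\hat\theta\in K$ is necessary. The original proof also works on a compact neighborhood.

### 3.2 Estimated weights and efficiency

In practice the weights depend on the data. This only perturbs $S_N$ and $B_N$, so Lemma 3.2 still applies.

**Theorem 3.5.** *Let Assumption 1.1 hold, let $w$ be admissible, and let every $\mathscr F_r$ be regular. Let $\hat w\xrightarrow{p}w$. Suppose that, with probability tending to one, $\hat\theta\in K$ and $\mathbb P_N\psi_{\hat w}(\hat\theta)=0$.*

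*(a) (Known proportions) If $\hat w$ satisfies (2), the conclusions of Theorem 3.3 hold.*

*(b) (Sample proportions) If, with probability tending to one, $\mathbb P_N\hat w_r(R)=0$ for all $r\in Q^\circ$, those conclusions hold with $C_{r,r'}=\mathrm{Cov}(\mathscr F_r,\mathscr F_{r'})$.*

Part (b) covers all three estimators when probabilities are replaced by sample proportions, because every ratio then has *sample* mean one. In that case (6) gives formula (15) of Xu et al. (2026), and (7) becomes $\sum_s\mathbb V(g_s)/\pi_s$, as in their Theorem 3. Both parts allow any tuning estimator $\hat\alpha\xrightarrow{p}\alpha$, subject to the linear constraints in the adaptive case. Sample splitting is not required.

For the efficiency guarantee, write $\Sigma_\alpha=A^{-1}VA^{-T}$, so that $\Sigma_0$ is the complete-case variance. Let $\ell(\Sigma)=\mathrm{Tr}(W\Sigma)$ with $W$ symmetric. Every linear criterion on covariance matrices has this form.

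**Corollary 3.6.** *For IBM(RAY) or IBM(PS), with $C_{r,r'}$ as in the applicable theorem, define for $r,r'\in Q^\circ$*

$$G_{r,r'}=\eta_{r,r'}\,\ell(A^{-1}C_{r,r'}A^{-T}),\qquad L_r=\gamma_r\,\ell(A^{-1}\mathrm{Cov}(\psi^F,\mathscr F_r)A^{-T}).$$

*If $G$ is positive definite, then $\alpha^\star=-G^{-1}L$ is the unique minimizer of $\ell(\Sigma_\alpha)$, and*

$$\ell(\Sigma_{\alpha^\star})=\ell(\Sigma_0)-L^TG^{-1}L\le\ell(\Sigma_0).$$

*The infimum over the IBM(Adaptive) class is no larger. Moreover, $G$ is positive definite whenever $W$ is positive semidefinite and $\ell(A^{-1}C_{r,r}A^{-T})>0$ for every $r\in Q^\circ$.*

## 4 Discussion

The limit theorem uses none of the operator theory behind the RAY approximation. That theory suggests good weights, but their validity depends only on (2).

Like the original, our proof keeps the AI models, the dimension and the pattern probabilities fixed. It requires continuity in $\theta$, so it does not cover discontinuous estimating functions such as those defining quantiles.

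# Appendix

## A Technical details

Sections A.1–A.3 prove the main theorem. The remaining sections concern its complements.

### A.1 Proof of Lemma 3.1

*Proof.* Let $m_\delta=\sup\{\|B(\theta)-B(\theta')\|:\theta,\theta'\in K,\ |\theta-\theta'|\le\delta\}$. Uniform continuity and dominated convergence give $\mathbb Em_\delta\to0$ as $\delta\to0$, so $\mathbb EB$ is continuous. For a finite $\delta$-net $T\subset K$, the ordinary law of large numbers gives

$$\sup_K\|\mathbb P_NB-\mathbb EB\|\le\max_T\|\mathbb P_NB-\mathbb EB\|+\mathbb P_Nm_\delta+\mathbb Em_\delta\xrightarrow{p}2\,\mathbb Em_\delta .$$

Let $\delta\to0$. □

### A.2 Proof of Lemma 3.2

*Proof.* The ratio $|\bar B(\theta)h|/|h|$ is continuous and positive on $K\setminus\{\theta^\star\}$. It is bounded away from zero near $\theta^\star$, because $\bar B(\theta)$ tends to the invertible matrix $A$. By compactness it is at least some $c>0$ throughout. At any root in $K$, therefore,

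$$|S_N|=|B_N(\hat\theta)\hat h|\ge(c-\varepsilon_N)|\hat h| .$$

Thus $\hat h=O_p(N^{-1/2})$. By continuity of $\bar B$,

$$|A\hat h+S_N|=|\{A-B_N(\hat\theta)\}\hat h|\le\big(\|A-\bar B(\hat\theta)\|+\varepsilon_N\big)|\hat h|=o_p(N^{-1/2}).\qquad\square$$

### A.3 Proof of Theorem 3.3

*Proof.* Let $B$ be the slope of $\psi_w$, and put $S_N=\mathbb P_N\psi_w(\theta^\star)$, $B_N=\mathbb P_NB$ and $\bar B=\mathbb EB$. By (4), equation (3) is $S_N+B_N(\theta)h=0$.

Independence and (2) give $\mathbb E[\psi_w(\theta)\mid Z]=\psi^F(Z,\theta)$. This conditional expectation is a finite sum over patterns, so it commutes with differentiation at $\theta^\star$. Hence

$$\mathbb E\psi_w(\theta^\star)=0,\qquad \bar B(\theta^\star)=A,\qquad \bar B(\theta)h=\mathbb E\psi^F(Z,\theta)\neq0\quad(\theta\in K\setminus\{\theta^\star\}).$$

Independence also factors each term of $\mathbb E[\psi_w\psi_w^T]$, so this matrix is the $V$ of (5). The central limit theorem gives $\sqrt NS_N\rightsquigarrow\mathcal N(0,V)$.

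Lemma 3.1 supplies the remaining hypotheses of Lemma 3.2. Therefore $\sqrt N\hat h=-A^{-1}\sqrt NS_N+o_p(1)$, which proves both (a) and (b). □

### A.4 Proof of Theorem 3.5

*Proof.* Put $\mu_r=\mathbb E\mathscr F_r(\theta^\star)$, so that $\mu_{[M]}=0$. In case (b), replacing each $\mathscr F_r(\theta)$ by $\mathscr F_r(\theta)-\mu_r$ leaves the sample equation unchanged with probability tending to one. In that case we may therefore assume $\mu_r=0$, which turns the second moments in (5) into covariances.

Let $\Delta=\hat w-w=o_p(1)$, and let $b_r$ be the integrable bound for $\mathscr F_r$. Replace $w$ by $\hat w$ in the definitions of $B_N$ and $S_N$ in A.3. Uniformly on $K$, the matrix $B_N$ changes by at most $3\sum_{r,s}|\Delta_r(s)|\,\mathbb P_Nb_r=o_p(1)$. The vector $S_N$ changes by

$$\sum_{r,s}\Delta_r(s)\,\mathbb P_N[\mathbb I(R=s)\mathscr F_r(\theta^\star)]=\sum_r\mu_r\sum_s\pi_s\Delta_r(s)+o_p(N^{-1/2}),$$

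since each sample average equals $\pi_s\mu_r+O_p(N^{-1/2})$. The sum on the right vanishes, by (2) in case (a) and by $\mu_r=0$ in case (b). Lemma 3.2 now gives the same expansion as in A.3. □

### A.5 Proof of Corollary 3.6

*Proof.* By (6), completing the square gives

$$\ell(\Sigma_\alpha)=\ell(\Sigma_0)+2L^T\alpha+\alpha^TG\alpha=\ell(\Sigma_0)-L^TG^{-1}L+(\alpha-\alpha^\star)^TG(\alpha-\alpha^\star).$$

Every admissible $w$ belongs to the adaptive class, with $\alpha_{r,s}=\pi_sw_r(s)$, so the adaptive infimum is no larger.

For the last claim, put $u_r=W^{1/2}A^{-1}\mathscr F_r(\theta^\star)$, centering $\mathscr F_r$ in the case of Theorem 3.5(b). Then $\alpha^TG\alpha=\mathbb E|\sum_r\alpha_r\omega_ru_r|^2$, and $\mathbb E|u_r|^2>0$ by hypothesis. Given $\alpha\ne0$, choose an inclusion-minimal $r$ with $\alpha_r\neq0$. On the event $R=r$, only the term indexed by $r$ survives, and $\omega_r\neq0$ there. By independence, $\alpha^TG\alpha>0$. □

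### A.6 Details for Remark 3.4

(a) The identity $\mathbb E[\psi_w(\theta)\mid Z]=\psi^F(Z,\theta)$ transfers the root and Jacobian conditions to $\psi^F$. Let $D$ bound the derivative of $\psi_w$. For convex $K$, the mean value inequality gives regularity with $b=D$.

For general $K$, cover it by finitely many balls in $\Omega$, one of which has center $\theta^\star$ and radius $\delta$. The same inequality on each ball, with integrability at the centers, shows that $H=\sup_K|\psi_w|$ is integrable. Take $b=D+2H/\delta$.

(b) Use the notation of A.3, and let $\sigma$ be the smallest singular value of $A$. Choose a closed ball in $K$, with center $\theta^\star$ and radius $\delta$, on which $\|\bar B-A\|\le\sigma/2$. With probability tending to one, $\varepsilon_N\le\sigma/4$ and $|S_N|\le\sigma\delta/4$. Then $\theta\mapsto\theta^\star-B_N(\theta)^{-1}S_N$ maps the ball continuously into itself. By Brouwer's theorem, a continuous self-map of a closed Euclidean ball has a fixed point. That point solves (3).

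(c) Take complete data, with $Z$ uniform on $[-1,1]$, $\Omega=\mathbb R$ and

$$\psi^F(Z,\theta)=\arctan\theta-Z\sqrt{1+\theta^2}.$$

The population root $0$ is unique and well separated, $A=1$, the variance is finite, and the derivative is bounded by $2$. The sample equation is $\arctan(\theta)/\sqrt{1+\theta^2}=\mathbb P_NZ$. Its left side is odd, exceeds $1/2$ at $\theta=1$, and tends to zero at infinity. Hence there is a root with $|\theta|>1$ whenever $0<|\mathbb P_NZ|<1/2$. This event has probability tending to one, so an unrestricted choice of root need not be consistent.
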